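# On the attainable order and level of persistence of excitation of state-dependent basis functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven methods for nonlinear systems often require $r$ basis functions of the state and the input to be persistently exciting (PE) of order $L$. Since the dynamics couple consecutive samples, this may be impossible. We determine when it is possible and how many samples it takes, for systems with $n$ states and an equilibrium at which the basis functions vanish. For single-input flat systems, and for analytic systems with analytic basis functions, a fixed set of at most $r$ short input bursts attains, at every order, the largest rank available to experiments started at the equilibrium. If order $n(r-1)+1$ is attainable, then so is every order, and this threshold is sharp. Next, we consider constraint sets on which the basis functions are bounded and a controllability condition holds. If every order is attainable, the least number of samples giving a prescribed smallest singular value grows, up to constant factors, like an odd power of $L$.

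## I. Introduction

Persistence of excitation (PE) is the hypothesis under which measured data represent all trajectories of a controllable linear time-invariant (LTI) system [1]. Several nonlinear extensions impose it on a sequence of basis functions instead of the input [2]–[4]. Such a sequence cannot be chosen freely, and so it has to be excited through the physical input.

Alsalti, Lopez and Müller [5] approached this problem with sparse inputs. For $r$ linearly independent functions of the input alone, they showed that $r$ pulses give PE of any order. For functions that also depend on the state, they proposed $r$ experiments, each containing one short burst, and stated the same conclusion [5, Thms. 5 and 6]. As shown in Section II, these two statements can fail for every order $L\ge2$, and in the counterexamples no other input does better. This raises the question studied here: *up to which order, and with how many samples, can given state-dependent basis functions be excited?*

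For LTI systems, the transfer of excitation from inputs to outputs was studied in [6], [7]. The level of PE, measured by a smallest singular value, was introduced in [8], and its dependence on the depth of a Gaussian Hankel matrix was examined in [9]. For nonlinear systems, random exploration suffices to identify linearly parametrized analytic models [10], which concerns excitation of order one. The representation of polynomial systems in [11] takes maximal rank of a lifted data matrix as an assumption. To our knowledge, neither the attainable order nor the optimal level has been determined.

We make three contributions. First, for single-input single-output (SISO) flat systems and for analytic systems with analytic basis functions, we show that experiments of the form and length proposed in [5] attain the largest possible rank. The same bursts work for all $L$, and in the analytic case almost every choice of bursts works. Second, for these classes we prove that order $n(r-1)+1$ decides whether all orders are attainable, and that no smaller order does. Third, on constraint sets satisfying a boundedness and controllability assumption, we show that either PE is impossible at large orders, or the least number of samples for level $\alpha$ and order $L$ is

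$$L+\alpha^2L^{\max\{2\nu-1,\,0\}}$$

up to factors independent of $L$ and $\alpha$. The integer $\nu$ is determined by the unit-circle zeros of a polynomial matrix, which takes the place of the constant matrix used for Hammerstein systems in [5].

Section II fixes notation and gives the counterexamples. Section III treats the order of PE and Section IV its level. Section V contains examples, and Section VI concludes.

## II. Notation and Preliminaries

*Notation:* The Euclidean norm is $|\cdot|$, the unit vectors are $e_i$, and $\mathbb Z_{[a,b]}=\mathbb Z\cap[a,b]$. A sequence $\{w_k\}$ is identified with the series $w(z)=\sum_kw_kz^k$, so that $z$ is a delay. We set $\|w\|_1=\sum_k|w_k|$ and $\|w\|_2^2=\sum_k|w_k|^2$. The symbol $\int$ denotes the mean over the unit circle $\mathbb T$. The rings $\mathbb R[[z]]$ of formal power series and $\mathbb R[z^{\pm1}]$ of Laurent polynomials are principal ideal domains. Hence, every module of $r$-vectors over either ring has a basis of at most $r$ elements. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $L$, $\alpha$ and the test vectors and points involved. We write $a\asymp b$ if also $b\lesssim a$.

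Let $w_{[k,l]}$ stack $w_k,\dots,w_l\in\mathbb R^r$, and let $\mathscr H_L(w)$ be the Hankel matrix whose columns are the windows $w_{[k,k+L-1]}$ of a finite sequence. For finitely many sequences, each of length at least $L$, let $\mathcal H_L$ consist of their Hankel matrices placed side by side.

**Definition 1** (cf. [8], [12]). The sequences are *collectively PE of order $L$* if $\operatorname{rank}\mathcal H_L=rL$. They are *collectively $\alpha$-PE of order $L$*, for $\alpha>0$, if $\mathcal H_L\mathcal H_L^\top\succeq\alpha^2I$.

To a polynomial $c(z)=\sum_{i=0}^{L-1}c_iz^i$ with $c_i\in\mathbb C^r$ we associate the vector $\mathbf c$ stacking $c_{L-1},\dots,c_0$. Then

$$\mathbf c^\top w_{[k,k+L-1]}\ \text{ is the coefficient of } z^{k+L-1}\text{ in } c(z)^\top w(z).\tag{1}$$

Throughout, we consider a system and basis functions

$$x_{k+1}=f(x_k,u_k),\qquad \hat\Theta_k=\Theta(x_k,u_k)\in\mathbb R^r,\tag{2}$$

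with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $f(0,0)=0$ and $\Theta(0,0)=0$. The entries of $\Theta$ are $\theta_1,\dots,\theta_r$. We call $\hat\Theta(z)$ the *response* of a trajectory. The set of states reachable from the origin in $k$ steps is $\mathcal R_k$. Since the system can wait at the origin, $\mathcal R_k\subset\mathcal R_{k+1}$.

We call (2) *SISO flat* if $m=1$ and there is a scalar output $y_k=h(x_k)$, with $h(0)=0$, such that $x_k\mapsto y_{[k,k+n-1]}$ and $(x_k,u_k)\mapsto y_{[k,k+n]}$ are well-defined homeomorphisms of $\mathbb R^n$ and $\mathbb R^{n+1}$. The simplest example is the *delay chain* $y_{k+n}=u_k$, with $x_k=y_{[k,k+n-1]}$.

Given an integer $\mu\ge1$, a *burst* is an input word $\eta=(\eta_0,\dots,\eta_\mu)$. Its response $g_\eta\in\mathbb R[[z]]^r$ is obtained by applying $\eta$, followed by zeros, from $x_0=0$. The experiments of [5] start at $x_0=0$, have length $2L+\mu-1$, and use the inputs

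$$u^{(j)}=(\underbrace{0,\dots,0}_{L-1},\ \eta^{(j)},\ \underbrace{0,\dots,0}_{L-1}).\tag{3}$$

In [5, Thm. 5], collective PE of order $L$ is deduced from invertibility of the matrix $W$ whose $r$ columns are the values of $\Theta$ at the last instant of each burst.

**Remark 1.** Take $x_{k+1}=u_k$, $\Theta=[u\ \ x]^\top$, and the bursts $(1,0)$ and $(0,2)$. The hypotheses of [5, Thms. 5 and 6] hold. However, for $L\ge2$ the rows of $\mathcal H_L$ belonging to $u_k$ and $x_{k+1}$ coincide. Likewise, for $n\ge2$ the basis functions of [5, Thm. 6] include both $y_k$ and $y_{k+1}$, so they are never PE of order two. The triangular structure used in the proof of [5, Thm. 5] has the first samples of the responses as its pivots, rather than the columns of $W$. The LTI and Hammerstein results of [5], and the case $L=1$ used in its numerical example, are not affected.

## III. Order of PE for flat and analytic systems

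In this section, all trajectories start at the origin. Let $\mathcal V_L\subset\mathbb R^{rL}$ be the span of all windows of length $L$ of all responses. The largest rank of $\mathcal H_L$ over all finite families of experiments is $\dim\mathcal V_L$. A delayed response is again a response, so (1) gives, for real $c$,

$$\mathbf c\perp\mathcal V_L\iff c(z)^\top\hat\Theta(z)=0\ \text{ for every response.}\tag{4}$$

**Assumption 1.** One of the following holds:

(a) $\mathcal R_k\subset\mathcal R_\mu$ for all $k$;

(b) $f$ and $\Theta$ are real analytic on $\mathbb R^n\times\mathbb R^m$, and $\mu=n$.

SISO flat systems satisfy (a) with $\mu=n$, for arbitrary $\Theta$.

Let $\mathcal O$ be the real span of the functions $x_0\mapsto\theta_i(x_k,u_k)$, taken over all $i$, all $k$ and all fixed input sequences. The first lemma lets us treat (a) and (b) together. It rests on a dimension argument familiar from discrete-time accessibility theory (cf. [13]).

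**Lemma 1.** Let Assumption 1 hold, and let $\Phi$ be a vector of finitely many functions in $\mathcal O$. Then $\Phi(x)\in\operatorname{span}\Phi(\mathcal R_\mu)$ for every state $x$ reachable from the origin.

*Proof.* Case (a) is immediate. In case (b), let $F_k$ map an input word of length $k$ to the state it reaches, and let $t_k$ be the maximal rank of the Jacobian of $F_k$. Since $F_{k+1}(0,\eta)=F_k(\eta)$, we have $0=t_0\le t_1\le\dots\le n$. Hence $t_{k+1}=t_k$ for some $k\le n$.

Choose $\bar\eta$ at which $F_k$ has rank $t_k$. Then $F_{k+1}$ has constant rank $t_k$ near $(0,\bar\eta)$, so it maps a neighborhood of this point into a submanifold of dimension $t_k$. Near $\bar\eta$, the map $F_k$ is a submersion into this submanifold, and so it covers a relative neighborhood of $F_k(\bar\eta)$. Thus $F_{k+1}$ maps a non-empty open set into $\mathcal R_k$. Appending arbitrary inputs shows that, for every $j>k$, the map $F_j$ sends a non-empty open set into $\mathcal R_{j-1}$.

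Consequently, if $v^\top\Phi$ vanishes on $\mathcal R_{j-1}$ with $j>n$, the analytic function $v^\top\Phi\circ F_j$ vanishes identically. By induction, every $v$ orthogonal to $\Phi(\mathcal R_n)$ is orthogonal to all $\Phi(\mathcal R_j)$. ∎

Let $\mathcal N$ be the $\mathbb R[[z]]$-module generated by the burst responses. The next lemma serves as a substitute for superposition.

**Lemma 2.** Let Assumption 1 hold. For every $K\ge1$, every response belongs to $\mathcal N+z^K\mathbb R[[z]]^r$.

*Proof.* Let $\Delta(x,u)$ be the series generated from the initial state $x$ by the input $(u,0,0,\dots)$, minus the series generated from $x$ by the zero input. Switching on the input values one at a time gives

$$\hat\Theta(z)=\sum_{k\ge0}z^k\Delta(x_k,u_k).$$

For $k\le\mu$, the $k$th term is a difference of two burst responses. For the same reason, $z^\mu\Delta(x,u)\in\mathcal N$ for all $x\in\mathcal R_\mu$ and all $u$.

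For $k>\mu$, apply Lemma 1 to the first $K$ coefficients of $\Delta(\cdot,u_k)$. Modulo $z^K$, the series $\Delta(x_k,u_k)$ is then a real linear combination of series $\Delta(x,u_k)$ with $x\in\mathcal R_\mu$. Hence every term lies in $\mathcal N$ modulo $z^K$, and only the terms with $k<K$ contribute. ∎

The following theorem shows that, for suitable bursts, the experiments (3) span everything that any experiments can span.

**Theorem 1.** Let Assumption 1 hold, and let $\rho\le r$ be the rank of $\mathcal N$. There exist $\rho$ bursts such that, for every $L\ge1$, the experiments (3) satisfy $\operatorname{im}\mathcal H_L=\mathcal V_L$. Moreover,

$$\rho L\le\dim\mathcal V_L\le\rho(L+\mu).\tag{5}$$

In case (b), almost every choice of $\rho$ bursts, and hence of $r$ bursts, has this property.

*Proof.* Let the columns of $B(z)$ form a basis of $\mathcal N$, and write $g_\eta=Bp_\eta$. The vectors $p_\eta$ generate $\mathbb R[[z]]^\rho$, so their constant terms span $\mathbb R^\rho$. Choose $\rho$ bursts for which $P=[p_{\eta^{(1)}}\ \cdots\ p_{\eta^{(\rho)}}]$ satisfies $\det P(0)\ne0$. Then $P$ is invertible over $\mathbb R[[z]]$. Therefore, the responses $g_j$ of these bursts, which are the columns of $G=BP$, form a basis of $\mathcal N$.

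The columns of $\mathcal H_L$ for the experiments (3) are exactly

$$(z^ig_j)_{[\mu,\mu+L-1]},\qquad i\in\mathbb Z_{[0,\mu+L-1]}.\tag{6}$$

By Lemma 1, applied to a window as a function of its initial state, $\mathcal V_L$ is spanned by windows $\hat\Theta_{[\mu,\mu+L-1]}$ of responses. By Lemma 2 with $K=\mu+L$, each of these is a real linear combination of the vectors (6). This proves $\operatorname{im}\mathcal H_L=\mathcal V_L$ and the upper bound in (5).

For the lower bound, choose $\rho$ rows of $G$ with non-zero determinant. Suppose that $c(z)$ is supported on these rows and that $\mathbf c\perp\mathcal V_L$. Then $c^\top G=0$ by (4), so $c=0$. Thus $\mathcal V_L^\perp$ intersects a subspace of dimension $\rho L$ trivially.

Finally, the same rows of $B$ have an inverse whose entries are formal Laurent series with finitely many negative powers. Hence $p_\eta(0)$ is a fixed linear function of finitely many coefficients of $g_\eta$. In case (b), $\det P(0)$ is therefore an analytic function of the bursts. It is not identically zero, so its zero set has measure zero. ∎

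**Remark 2.** Suppose that the span of the basis functions contains the entries of $x$ and of $f(x,u)$. The system equations are then linear relations on $\mathcal V_L$, so PE of order two is impossible. Theorem 1 nevertheless gives a data-based representation: a sequence $\{\bar x_k,\bar u_k\}_{k=0}^{L-1}$ with reachable $\bar x_0$ is a trajectory if and only if the stacked values $\Theta(\bar x_k,\bar u_k)$ lie in $\operatorname{im}\mathcal H_L$.

We now show that the single order

$$L^\star=\mu(r-1)+1$$

decides whether all orders are attainable. Part (ii) below replaces invertibility of $W$ by a test that can be checked on data. Its proof follows the idea of the invertibility test of Sain and Massey [14].

**Theorem 2.**

(i) Under Assumption 1, the following are equivalent: some finite family of experiments is collectively PE of order $L^\star$; $\rho=r$; there are $r$ bursts for which (3) is collectively PE of order $L$ for every $L$.

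(ii) For any system (2) and any $r$ bursts, if (3) is collectively PE of order $L$ for $L=L^\star$, then the same holds for every $L$.

(iii) For all $n\ge1$ and $r\ge2$, the delay chain with $n$ states admits $r$ linearly independent polynomial basis functions for which order $n(r-1)$ is attainable and order $n(r-1)+1$ is not.

*Proof.* (i) If $\rho<r$, then (5) gives $\dim\mathcal V_{L^\star}\le(r-1)(L^\star+\mu)=rL^\star-1$. If $\rho=r$, then Theorem 1 gives full row rank for every $L$.

(ii) Let $R=\mathbb R[[z]]^r$, and let $\mathcal G$ be the module generated by the $r$ given responses. Set $\mathcal G_K=\mathcal G+z^KR$, and let $E\subset R$ consist of the polynomials of degree less than $\mu$. By (6), PE of order $L$ is equivalent to

$$E+\mathcal G_{\mu+L}=R.\tag{7}$$

Since $\mu+L^\star=\mu r+1$, the hypothesis implies that $\mathcal G_{\mu r+1}$ has codimension at most $\dim E=\mu r$. The chain $R=\mathcal G_0\supset\mathcal G_1\supset\cdots$ therefore satisfies $\mathcal G_K=\mathcal G_{K+1}$ for some $K\le\mu r$. Because $\mathcal G_{j+1}=\mathcal G+z\mathcal G_j$, it is constant from there on. Hence $\mathcal G_{\mu+L}\supset\mathcal G_{\mu r+1}$ for every $L$, and (7) follows.

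(iii) With $y$ the first state, let

$$\theta_1=y,\qquad\theta_i=y^i+u^{i-1}\quad(1<i<r),\qquad\theta_r=u^{r-1}.$$

Since $y_k=u_{k-n}$, the response is

$$\hat\Theta(z)=\sum_{i=1}^{r-1}(z^ne_i+e_{i+1})\sum_{k\ge0}u_k^iz^k.$$

Single pulses of varying height show that $c(z)$ annihilates all responses if and only if $c(z)^\top(z^ne_i+e_{i+1})=0$ for every $i<r$. The solutions are the polynomial multiples of $[1\ \ {-z^n}\ \cdots\ (-z^n)^{r-1}]^\top$. A non-zero solution of degree less than $L$ exists exactly when $L>n(r-1)$, and (4) completes the proof. ∎

In the next section, we turn from the rank of $\mathcal H_L$ to its smallest singular value.

## IV. Level of PE for constrained systems

The level of PE depends on the permitted signal amplitudes. We therefore fix a constraint set $\mathcal Z\subset\mathbb R^n\times\mathbb R^m$ containing $(0,0)$. A trajectory is *admissible* if all its pairs $(x_k,u_k)$ lie in $\mathcal Z$. The following assumption replaces Assumption 1.

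**Assumption 2.** The function $\Theta$ is bounded on $\mathcal Z$. For every $(x,u)\in\mathcal Z$, an admissible trajectory leads from the origin to $x$ in $\mu$ steps, and another leads from $f(x,u)$ to the origin in finitely many steps.

**Lemma 3.** Let $\Theta$ be continuous. Assumption 2 holds with $\mu=n$

(i) for a SISO flat system, with $\mathcal Z$ defined by $|y_k|,\dots,|y_{k+n}|\le\bar y$, where $\bar y>0$;

(ii) for a $C^1$ system with controllable linearization at the origin, on suitable, arbitrarily small neighborhoods $\mathcal Z$ of the origin.

*Proof.* (i) The set $\mathcal Z$ is compact, and every admissible output window can be extended by zeros on both sides.

(ii) A linear change of coordinates and a linear feedback bring the linearization into Brunovsky form. It consists of chains $w_{j,i}^+=w_{j,i+1}$, $0\le i<\kappa_j\le n$, with inputs $w_{j,\kappa_j}$. Use the norm $\|(x,u)\|=\max_{j,i}2^{-i}|w_{j,i}|$.

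Feeding the entries of $x$ into the chains steers the linearization from $0$ to $x$ in $n$ steps, through pairs of norm at most $\frac12\|(x,0)\|$. Denote this input word by $Ux$. The state that the nonlinear system reaches under $Ux$ is a $C^1$ function of $x$, with derivative $I$ at the origin. By the inverse function theorem, the nonlinear system reaches every small $x$ in $n$ steps through pairs of norm at most $(\frac12+o(1))\|(x,0)\|$.

Thus, if $\mathcal B$ is a sufficiently small closed ball, the state of every pair in $\mathcal B$ is reachable within $\mathcal B$ in $n$ steps. Let $\mathcal Z$ consist of the pairs in $\mathcal B$ whose successor can be steered to the origin within $\mathcal B$. For such a pair, both connecting trajectories lie in $\mathcal Z$. By controllability of the linearization and the implicit function theorem, $\mathcal Z$ is a neighborhood of the origin. ∎

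### A. A polynomial factorization

A *loop* is an admissible trajectory, indexed by $\mathbb Z$, which rests at $(0,0)$ outside a finite interval. Under Assumption 2, every finite admissible trajectory is a segment of a loop. Let $\mathcal M$ be the $\mathbb R[z^{\pm1}]$-module generated by the responses of all loops, and let $s\le r$ be its rank.

The next theorem writes the basis functions as a finite impulse response filter applied to other basis functions. It uses Forney's minimal bases [15] and a splicing argument of the kind used to construct state spaces in [16]. The point is that the degree of the filter is bounded by the reachability time of the nonlinear system, however large $r$ is.

**Theorem 3.** Let Assumption 2 hold. There exist a matrix $\Lambda(z)=\sum_{i=0}^{\mu}\Lambda_iz^i$, whose $s$ columns form a basis of $\mathcal M$, and a bounded function $\Gamma:\mathcal Z\to\mathbb R^s$ with $\Gamma(0,0)=0$, such that every loop satisfies

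$$\hat\Theta(z)=\Lambda(z)\hat\Gamma(z),\qquad\hat\Gamma_k=\Gamma(x_k,u_k).\tag{8}$$

*Proof.* Multiplying by powers of $z$, we may take the elements $\lambda_i$ of a basis to be polynomials with non-zero constant term. Choose such a basis with the smallest sum of the degrees $d_i$.

The constant terms of the $\lambda_i$ are linearly independent, and so are their leading coefficients. Indeed, suppose that either family has a dependence with weights $a_i$, and let $d_j$ be maximal among the indices with $a_j\ne0$. Replace $\lambda_j$ by $\sum_ia_i\lambda_i$ in the first case, and by $\sum_ia_iz^{d_j-d_i}\lambda_i$ in the second. After normalization, this gives a basis with a smaller degree sum.

Let $\Lambda=[\lambda_1\ \cdots\ \lambda_s]$. For $w=\Lambda\ell$ with $\ell\in\mathbb R[z^{\pm1}]^s$, comparing lowest and highest powers yields

$$w_j=0\ \ \forall j\le k\ \Longrightarrow\ \ell_j=0\ \ \forall j\le k,\tag{9}$$

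$$w_j=0\ \ \forall j\ge k\ \Longrightarrow\ \ell_{i,j}=0\ \ \forall j\ge k-d_i,\tag{10}$$

where $\ell_{i,j}$ is entry $i$ at time $j$. Every loop has a unique $\ell$ with $\hat\Theta=\Lambda\ell$.

Suppose that two loops have the same pair $(x_k,u_k)$ at time $k$. Following the first up to time $k$, and the second afterwards, gives a third loop. Apply (9) to the difference of the first and third responses, and (10) to the difference of the third and second. It follows that the first two loops have the same values $\ell_{i,j}$ for $j\in\mathbb Z_{[k-d_i,k]}$. These values thus depend only on $(x_k,u_k)$. By time invariance, $\ell_k=\Gamma(x_k,u_k)$ for a function $\Gamma$ on $\mathcal Z$, and the zero loop gives $\Gamma(0,0)=0$.

Every pair in $\mathcal Z$ occurs at time $k$ on a loop that rests before time $k-\mu$. On this loop, $\ell_j=0$ for $j<k-\mu$ by (9). If $d_i>\mu$, we conclude that $\ell_{i,k-d_i}=0$ on every loop and for every $k$. Then $\mathcal M$ would be generated without $\lambda_i$, a contradiction. Hence $d_i\le\mu$.

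On the same loop, $\ell_k$ is obtained by $\mu+1$ steps of the recursion $\ell_j=\Lambda_0^\dagger(\hat\Theta_j-\sum_{i\ge1}\Lambda_i\ell_{j-i})$, where $\Lambda_0^\dagger$ is a left inverse of $\Lambda_0$. Since $\Theta$ is bounded, so is $\Gamma$. ∎

**Definition 2.** If $s=r$, the *excitation index* $\nu$ is the largest order of a pole of $\Lambda(z)^{-1}$ on $\mathbb T$. If there is no such pole, $\nu=0$.

A change of basis of $\mathcal M$ is invertible at every point of $\mathbb T$, so any basis may be used to compute $\nu$. Furthermore, $\nu\le\deg\det\Lambda\le\mu r$.

**Remark 3.** For $\zeta\in\mathbb T$ and $v\in\mathbb C^r$, the equation $v^\top\Lambda(\zeta)=0$ says that $\sum_k\zeta^kv^\top\hat\Theta_k$ vanishes on every loop. This holds if and only if

$$v^\top\Theta(x,u)=V(x)-\zeta V(f(x,u))\quad\text{on }\mathcal Z$$

for some function $V$ with $V(0)=0$. Sufficiency follows by telescoping. For necessity, let $V(x)$ be the above sum along an admissible trajectory from $x_0=x$ to the origin. Any two such trajectories become loops after adding a common initial segment, so $V$ is well defined. This is an elementary version of Livšic's criterion [17]. For $\zeta=1$, it says that the system is lossless with respect to the supply rate $v^\top\Theta$.

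### B. The least number of samples

We will build experiments by repeating a few short loops at selected times. For a fixed integer $T\ge1$, a *schedule* is a polynomial with coefficients in $\{0,1\}$ whose non-zero terms have exponents at least $T$ apart. The next lemma gives schedules that carry energy at all frequencies and additional energy near prescribed ones. It combines the Golay–Rudin–Shapiro polynomials [18] with error-feedback quantization (see, e.g., [19]).

**Lemma 4.** Fix $T$ and a finite set $\Omega\subset\mathbb T$. For every $L\ge1$, there is a list $\mathcal A$ of schedules, of size $\lesssim1$ and with degrees less than $2L$, such that

$$\sum_{a\in\mathcal A}|a(z)|^2\gtrsim L+\sum_{\zeta\in\Omega}\frac1{L^{-2}+|z-\zeta|^2},\qquad z\in\mathbb T.\tag{11}$$

*Proof.* Let $b$ be a polynomial whose coefficients are Gaussian integers of modulus at most $3$. Sort its terms by coefficient and by exponent modulo $T$. This writes $b$ as a linear combination of a bounded number of schedules with bounded weights. By the Cauchy–Schwarz inequality, it suffices to prove (11) with such polynomials in place of schedules.

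Define $P_0=Q_0=1$, $P_{i+1}=P_i+z^{2^i}Q_i$ and $Q_{i+1}=P_i-z^{2^i}Q_i$. These polynomials have coefficients $\pm1$ and satisfy $|P_i|^2+|Q_i|^2=2^{i+1}$ on $\mathbb T$. Taking $L\le2^i<2L$ accounts for the term $L$ in (11).

For $\zeta\in\Omega$, let $\beta(z)=\sum_{k=0}^{L-1}(\mathrm e^{-1/L}z/\zeta)^k$. Summing the geometric series gives

$$|\beta(z)|\ge\frac{1-\mathrm e^{-1}}{L^{-1}+|z-\zeta|},\qquad z\in\mathbb T.$$

Set $\varepsilon_{-1}=0$. For $k\in\mathbb Z_{[0,L-1]}$, let $b_k$ be a Gaussian integer nearest to $\beta_k+\varepsilon_{k-1}/\zeta$, and put $\varepsilon_k=\beta_k+\varepsilon_{k-1}/\zeta-b_k$. Then $|\varepsilon_k|\le1$, $|b_k|\le3$, and

$$\beta(z)-b(z)=(1-z/\zeta)\,\varepsilon(z)+\varepsilon_{L-1}z^L/\zeta.$$

If $|z-\zeta|\le L^{-1/2}$, the right-hand side has modulus at most $2\sqrt L$, and hence $|\beta|^2\le2|b|^2+8L$. Otherwise, the term belonging to $\zeta$ in (11) is at most $L$. In both cases, this term is $\lesssim|b|^2+L$. ∎

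Let $N(L,\alpha)$ be the least total length of a finite family of admissible trajectories whose sequences $\hat\Theta$ are collectively $\alpha$-PE of order $L$. The number of trajectories and their initial states are unrestricted. We set $N(L,\alpha)=\infty$ if no such family exists.

**Theorem 4.** Let Assumption 2 hold. If $s<r$, then $N(L,\alpha)=\infty$ for all $L\ge\mu(r-1)+1$. If $s=r$, then, uniformly in $L\ge1$ and $\alpha>0$,

$$N(L,\alpha)\asymp L+\alpha^2L^p,\qquad p=\max\{2\nu-1,0\}.\tag{12}$$

The upper bound is attained by a single trajectory starting at the origin.

*Proof.* By (8), a window of length $L$ is a fixed linear function of $s(L+\mu)$ numbers. If $s<r$ and $L>\mu(r-1)$, this is fewer than $rL$, which proves the first claim. Let $s=r$ from now on.

*Lower bound.* Consider a collectively $\alpha$-PE family of total length $N$. Clearly $N\ge L$. A diagonal entry of $\mathcal H_L\mathcal H_L^\top$ is at most $N\sup_{\mathcal Z}|\Theta|^2$, so $N\gtrsim\alpha^2$. This settles $\nu=0$, and also any bounded range of $L$.

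Let $\nu\ge1$, and let $\zeta\in\mathbb T$ be a pole of $\Lambda^{-1}$ of order $\nu$. The matrix $(z-\zeta)^\nu\Lambda(z)^{-1}$ is analytic at $\zeta$ and has a row that does not vanish there. Let $q(z)^\top$ be the Taylor polynomial of this row at $\zeta$, of degree at most $\nu-1$. Then $q(\zeta)\ne0$ and

$$q(z)^\top\Lambda(z)=(1-z/\zeta)^\nu\,\tilde q(z)^\top$$

for a polynomial vector $\tilde q$. Put $M=\lfloor L/\nu\rfloor$ and

$$D(z)=\sum_{k=0}^{M-1}(z/\zeta)^k,\qquad c(z)=D(z)^\nu q(z).\tag{13}$$

Then $\deg c\le\nu M-1<L$ and $c^\top\Lambda=(1-(z/\zeta)^M)^\nu\tilde q^\top$. Hence $\|c^\top\Lambda\|_1\le2^\nu\|\tilde q\|_1$.

Each trajectory of the family is a segment of a loop. By (1) and (8), every entry of $\mathbf c^\top\mathcal H_L$ is therefore a coefficient of some $c^\top\Lambda\hat\Gamma$. Since $\Gamma$ is bounded, we obtain $|\mathbf c^\top\mathcal H_L|^2\lesssim N$.

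On the arc $z=\zeta\mathrm e^{\mathrm i\omega}$, $|\omega|\le1/M$, we have $|D|\ge M/2$. For large $M$, we also have $|q|\ge|q(\zeta)|/2$ on this arc. Parseval's identity gives $|\mathbf c|^2\gtrsim M^{2\nu-1}$. Since $\mathcal H_L$ is real, $\alpha^2|\mathbf c|^2\le|\mathbf c^\top\mathcal H_L|^2$ holds for complex $\mathbf c$ as well. Thus $N\gtrsim\alpha^2L^{2\nu-1}$.

*Upper bound.* Since $\mathcal M$ is finitely generated, it is generated by the responses $g_1,\dots,g_J$ of finitely many loops. After shifting, these loops rest outside $\mathbb Z_{[0,T-1]}$ for some $T$. The columns of $\Lambda$ are combinations of the $g_j$ with Laurent polynomial coefficients, so

$$|v^\top\Lambda(z)|^2\lesssim\sum_{j=1}^J|v^\top g_j(z)|^2,\qquad v\in\mathbb C^r,\ z\in\mathbb T.\tag{14}$$

Apply Lemma 4 with $\Omega$ the set of zeros of $\det\Lambda$ on $\mathbb T$. Starting loop $j$ at each time listed in a schedule $a\in\mathcal A$ produces a loop with response $ag_j$. Concatenate all these loops, with $L-1$ samples of rest before, between and after them. The resulting trajectory has length $\lesssim L$, and none of its windows meets two of the concatenated loops. For every $c$ of degree less than $L$, (1), Parseval's identity and (14) give

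$$|\mathbf c^\top\mathscr H_L(\hat\Theta)|^2=\sum_{a,j}\|a\,c^\top g_j\|_2^2\gtrsim\int|c^\top\Lambda|^2\sum_{a\in\mathcal A}|a|^2.\tag{15}$$

If $\nu=0$, then $|c^\top\Lambda|\gtrsim|c|$ on $\mathbb T$. By (11), the right-hand side of (15) is $\gtrsim L|\mathbf c|^2$.

If $\nu\ge1$, let $\delta(z)$ be the distance from $z$ to $\Omega$. The definition of $\nu$ implies $|c^\top\Lambda|\gtrsim\delta^\nu|c|$ on $\mathbb T$. Let $\kappa$ be the reciprocal of the number of points in $\Omega$. The set $\{\delta<\kappa/L\}$ has normalized measure at most $1/(2L)$. Since $|c(z)|^2\le L|\mathbf c|^2$ on $\mathbb T$, this set carries at most half of $\int|c|^2=|\mathbf c|^2$. On its complement, monotonicity in $\delta$ gives

$$\frac{\delta^{2\nu}}{L^{-2}+\delta^2}\ge\frac{\kappa^{2\nu}}{1+\kappa^2}\,L^{2-2\nu}.$$

By (11), the right-hand side of (15) is $\gtrsim L^{2-2\nu}|\mathbf c|^2$.

In both cases, $\mathscr H_L\mathscr H_L^\top\succeq\gamma L^{1-p}I$ with $\gamma>0$ independent of $L$. The trajectory starts and ends at the origin, so it can be repeated $\lceil\alpha^2L^{p-1}/\gamma\rceil$ times. The result is $\alpha$-PE of order $L$ and has length $\lesssim L+\alpha^2L^p$. ∎

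For fixed $\alpha$, the number of samples is thus either infinite for large $L$, or of order $L,L^3,\dots$, or $L^{2\mu r-1}$. The constants in (12) depend on $f$, $\Theta$ and $\mathcal Z$. Unlike the random bursts of Theorem 1, the design above needs information about the system, namely generating loops and the set $\Omega$.

**Remark 4.** Isolated pulses attain the largest rank, but their analogue here loses a factor $L^2$ in the number of samples when $\nu\ge1$ and $\alpha$ is fixed. Suppose that each experiment is a segment of a loop whose duration is bounded independently of $L$. In (13), take $c=D^{\nu+1}q$ and $M=\lfloor L/(\nu+1)\rfloor$. Then $|\mathbf c|^2\gtrsim M^{2\nu+1}$, while each experiment contributes at most $\|c^\top\Lambda\|_2^2\|\hat\Gamma\|_1^2\lesssim M$ to $|\mathbf c^\top\mathcal H_L|^2$. Hence $\gtrsim\alpha^2L^{2\nu}$ experiments, and $\gtrsim\alpha^2L^{2\nu+1}$ samples, are needed.

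## V. Examples

Consider a SISO flat system with the constraint $|y_k|\le\bar y$. Suppose that

$$\Theta(x_k,u_k)=\sum_{i=0}^nS_i\Psi(y_{k+n-i}),\tag{16}$$

where the entries of $\Psi$ are continuous, vanish at zero, and are linearly independent on $[-\bar y,\bar y]$. Then the columns of $S(z)=\sum_iS_iz^i$ generate $\mathcal M$. Indeed, every loop response is a combination of these columns. Conversely, a single output pulse of height $y$ has response $S(z)\Psi(y)$ up to a shift, and the vectors $\Psi(y)$ span their ambient space (cf. [5, Thm. 4]).

*Every index occurs.* Take the delay chain and $\Psi(y)=[y\ \cdots\ y^r]^\top$. Let $S(z)$ be upper bidiagonal, with diagonal entries $(1-z)^{\nu_i}$, $\nu_i\in\mathbb Z_{[0,n]}$, and ones on the superdiagonal. The top right entry of $S^{-1}$ is $\pm1/\det S$, so $\nu=\sum_i\nu_i$. Hence every value in $\mathbb Z_{[0,nr]}$ occurs for polynomial basis functions.

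*A pendulum.* Let

$$y_{k+2}=2y_{k+1}-y_k-a\sin y_{k+1}+u_k,\qquad a\ne0,$$

with $x_k=[y_k\ \ y_{k+1}]^\top$ and $\Psi(y)=[y\ \ \sin y]^\top$. The functions $u$, $x_2$, $x_2-x_1$ and $\sin x_2$ correspond to the rows $[(1-z)^2\ \ az]$, $[z\ \ 0]$, $[z(1-z)\ \ 0]$ and $[0\ \ z]$ of $S$. Theorem 4 gives the following values.

| Basis functions | $\det S(z)$ | $\nu$ | Order of $N(L,\alpha)$ |
|---|---|---|---|
| $u,\ x_2$ | $-az^2$ | $0$ | $L+\alpha^2$ |
| $u,\ x_2-x_1$ | $-az^2(1-z)$ | $1$ | $L+\alpha^2L$ |
| $u,\ \sin x_2$ | $z(1-z)^2$ | $2$ | $L+\alpha^2L^3$ |

For the three functions $u$, $x_2$ and $\sin x_2$, the polynomial left kernel of $S$ is generated by $[z\ \ {-(1-z)^2}\ \ {-az}]$. By (1), they can be made PE of order two, but not of order three.

*Inputs of LTI systems.* Let $x_{k+1}=Ax_k+Bu_k$ be controllable, let $\Theta=u$, and take $\mathcal Z$ from Lemma 3(ii). By linearity, $\mathcal M$ consists of the Laurent polynomials $u(z)$ for which $(I-zA)^{-1}Bu(z)$ is a Laurent polynomial. In particular, $(I-zA)^{-1}B\Lambda$ is a Laurent polynomial. So is $\pi\Lambda^{-1}$, where $\pi$ is the least common denominator of $(I-zA)^{-1}B$, because the columns of $\pi I$ lie in $\mathcal M$. Thus $\Lambda^{-1}$ and $(I-zA)^{-1}B$ have the same pole orders on $\mathbb T$.

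By controllability, $\nu$ is the size of the largest Jordan block of $A$ with eigenvalue on $\mathbb T$. Every bounded neighborhood of the origin lies between two scaled copies of $\mathcal Z$, so (12) holds for all such constraint sets. For instance, making the input of a double integrator $\alpha$-PE of order $L$, with bounded state and input, takes on the order of $L+\alpha^2L^3$ samples.

## VI. Conclusion

Linear independence of state-dependent basis functions does not guarantee PE beyond order one. For SISO flat systems, and for analytic systems with analytic basis functions, at most $r$ fixed bursts attain the largest rank available from the origin, and order $n(r-1)+1$ decides whether all orders are attainable. Under Assumption 2, when all orders are attainable, one integer determines the least number of samples for any order and level up to constant factors. Attaining this number without information about the system remains open.
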